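# Dynamic Programming for Concave Fusion Penalties: A Worst-Case Dichotomy and a Fast Algorithm for Noisy Data

Claude

*Autonomous unpublished manuscript*

We study least squares signal approximation with a concave penalty on successive differences, a family that runs from the Fused Lasso to $L_0$-segmentation. For each rational piecewise quadratic penalty, with the tuning parameter part of the input, exact minimization takes polynomial time if the penalty is piecewise linear and is NP-hard otherwise. The hard cases include MCP and SCAD. We then show that noise removes this difficulty. For every concave penalty, a dynamic programming algorithm certifies the global minimum to within $\varepsilon$. On any signal of length $N$ observed in independent Gaussian noise, its expected cost is $N^{3/2}\log(1/\varepsilon)$, up to logarithmic terms and a factor that depends on the size of the penalty relative to the noise. For piecewise quadratic penalties it finds the exact minimizer almost surely. For MCP and SCAD with fixed tuning parameters and noise level, the expected cost can be made linear in $N$.

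**Key Words:** Global optimization; MCP; NP-hardness; SCAD; Smoothed analysis; Viterbi.

## 1. INTRODUCTION

A signal approximator with a fusion penalty fits observations $y_1,\dots,y_N$ by minimizing

$$F(\beta)=\frac12\sum_{k=1}^N(y_k-\beta_k)^2+\lambda\sum_{k=2}^N\phi(|\beta_k-\beta_{k-1}|),\tag{1}$$

where $\lambda>0$. We call $\phi$ a *concave penalty* if it is a nonzero, nonnegative, concave function on $[0,\infty)$ with $\phi(0)=0$. A jump at the origin is allowed. We call it *piecewise quadratic* (PWQ) if $(0,\infty)$ splits into finitely many intervals on each of which it is a polynomial of degree at most two.

Johnson (2013) treated (1) as a Viterbi problem with continuous states. He wrote the criterion with a general transition penalty and solved two cases exactly: the Fused Lasso, $\phi(t)=t$, and $L_0$-segmentation, $\phi(t)=1\{t>0\}$. Many penalties in common use lie between these two. They include SCAD (Fan and Li 2001), MCP (Zhang 2010), the bridge penalty $t^q$ with $0<q<1$, and $\log(1+t)$. This article asks which of them can be minimized globally, and how quickly.

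Earlier work gives partial answers. If the concavity is mild enough, (1) is convex (Selesnick, Parekh, and Bayram 2015). Outside that range, Stokell, Shah, and Tibshirani (2021) gave an exact recursion on PWQ functions for MCP with ordered coefficients. It is fast in experiments, but we know of no polynomial bound on its number of pieces. Kolmogorov, Pock, and Rolínek (2016) treated nonconvex problems in which both loss and penalty are piecewise linear. Behdin et al. (2026) extended Johnson's $L_0$ recursion to include a sparsity term. Discretization applies widely, but its cost is polynomial in $1/\varepsilon$ rather than $\log(1/\varepsilon)$; see Bienstock and Muñoz (2018) for a general result of this kind. Finally, the hardness results of Chen et al. (2017) for concave penalties encode an instance in the design matrix, and (1) has no design matrix to choose.

We prove two main results. The first concerns data of the form

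$$y_k=\theta_k+\sigma z_k,\qquad z_1,\dots,z_N\ \text{independent standard normal},\tag{2}$$

where the signal $\theta$ is arbitrary. For such data, every concave penalty can be minimized globally in expected time polynomial in $N$ and $\log(1/\varepsilon)$, with a mild dependence on the ratio of penalty to noise (Theorem 2). The second result shows that the noise is needed. Among rational PWQ concave penalties, the piecewise linear ones are the only ones that can be minimized exactly in polynomial time for all $y$ and $\lambda$, unless P = NP (Theorem 3).

The algorithm is a form of coarse-to-fine dynamic programming (Raphael 2001), with states pruned by their min-marginals as in Weiss and Taskar (2010). Its analysis is a smoothed analysis (Spielman and Teng 2004), and the use of random linear terms to separate competing solutions follows Beier and Vöcking (2006). In branch and bound, second-order error bounds are known to limit the number of boxes near a nondegenerate minimum (Du and Kearfott 1994). We obtain such a limit without assuming smoothness or nondegeneracy.

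Section 2 derives the algorithm, and Section 3 bounds its running time. Section 4 gives the worst-case classification. Section 5 describes an extension and the remaining questions. The longer proofs are in the Appendix.

## 2. THE DYNAMIC PROGRAMMING ALGORITHM FOR CONCAVE PENALTIES

This section shows that a grid of spacing $h$ changes the minimum of (1) by only $O(Nh^2)$, and uses this fact to discard states safely. In Sections 2 and 3, a real arithmetic operation, comparison, rounding, or evaluation of $\phi$ has unit cost.

A concave penalty is nondecreasing and subadditive, and $\phi(t)\le\phi(1)(1+t)$. The criterion is lower semicontinuous and coercive, so it attains its minimum $F^*$. Fix $R>0$ such that $t^2>4\lambda\phi(t)$ for all $t>R$. Every minimizer $\hat\beta$ satisfies

$$|\hat\beta_k-y_k|\le R\qquad\text{for all }k.\tag{3}$$

Indeed, if $t=|\hat\beta_k-y_k|$, then replacing $\hat\beta_k$ by $y_k$ lowers the loss by $t^2/2$ and raises the penalty by at most $2\lambda\phi(t)$.

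The next lemma rounds all coordinates with a common threshold, a standard device (Bertsimas, Teo, and Vohra 1999).

**Lemma 1.** *For every $\beta$ and $h>0$ there is $\tilde\beta\in(h\mathbb Z)^N$ with $\|\tilde\beta-\beta\|_\infty<h$ and $F(\tilde\beta)\le F(\beta)+Nh^2/8$.*

*Proof.* Let $U$ be uniform on $[0,1)$ and put $\tilde\beta_k=h\lfloor\beta_k/h+U\rfloor$. This has mean $\beta_k$ and variance at most $h^2/4$, so the expected loss rises by at most $Nh^2/8$.

If $d=\beta_k-\beta_{k-1}$, the rounded difference has mean $d$ and takes only the values $h\lfloor d/h\rfloor$ and $h\lceil d/h\rceil$. Both lie in one closed half-line on which $\phi(|\cdot|)$ is concave. By Jensen's inequality the expected penalty does not rise. Some value of $U$ therefore gives the claim. ∎

Given finite candidate sets $C_1,\dots,C_N$, define $f_1=0$ and

$$f_k(b)=\min_{b'\in C_{k-1}}\Big[f_{k-1}(b')+\tfrac12(y_{k-1}-b')^2+\lambda\phi(|b-b'|)\Big],\qquad b\in C_k.\tag{4}$$

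Define $g_k$ by the same recursion run from the right. The *min-marginal*

$$m_k(b)=f_k(b)+\tfrac12(y_k-b)^2+g_k(b)$$

is the smallest value of $F$ among candidate sequences with $\beta_k=b$.

**Algorithm 1** Coarse-to-fine minimization of (1).

1. Set $h\leftarrow R$ and $C_k\leftarrow h\mathbb Z\cap[y_k-2R,\,y_k+2R]$ for each $k$.
2. Compute all $m_k$, a best candidate sequence, and its value $F_h$.
3. Keep the survivors $S_k\leftarrow\{b\in C_k: m_k(b)\le F_h+Nh^2/8\}$.
4. If $Nh^2/8\le\varepsilon$, return the best candidate sequence.
5. Set $C_k\leftarrow S_k+\{0,\pm h/2,\pm h\}$, then $h\leftarrow h/2$, and go to Line 2.

**Theorem 1.** *For every concave penalty and every $y$, the following hold in each round of Algorithm 1.*

*(a) $F^*\le F_h\le F^*+Nh^2/8$.*

*(b) For every minimizer $\hat\beta$, each $\hat\beta_k$ is at distance less than $h$ from $S_k$.*

*(c) Every point of $S_k$ is the $k$th coordinate of a sequence with $F\le F^*+Nh^2/4$.*

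*Proof.* Fix a minimizer $\hat\beta$. We show by induction that $C_k$ contains every point of $h\mathbb Z$ at distance less than $h$ from $\hat\beta_k$. This holds initially by (3).

When it holds, the rounding $\tilde\beta$ of $\hat\beta$ from Lemma 1 is a candidate sequence, which gives (a). Since $F(\tilde\beta)\le F_h+Nh^2/8$, all its coordinates survive, which gives (b). Line 3 and (a) give (c).

A point of $(h/2)\mathbb Z$ at distance less than $h/2$ from $\hat\beta_k$ is at distance less than $3h/2$ from $\tilde\beta_k$. That distance is a multiple of $h/2$, so it is at most $h$. Line 5 therefore includes the point. ∎

Each step of (4) costs $O(K\log K)$, where $K=|C_{k-1}|+|C_k|$. This speedup is familiar from concave gap costs in sequence alignment (Galil and Giancarlo 1989). To obtain it, merge the two sorted sets and split the list in half. For sources $x_1\le x_2$ in the lower half and targets $x_1'\le x_2'$ in the upper half, concavity gives

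$$\phi(x_2'-x_1)+\phi(x_1'-x_2)\le\phi(x_1'-x_1)+\phi(x_2'-x_2).$$

The corresponding cost matrix is therefore Monge after one order is reversed, and its row minima take $O(K)$ operations (Aggarwal et al. 1987). Transitions from the upper half to the lower half are symmetric. Transitions within each half are handled recursively.

## 3. RUNNING TIME ON NOISY DATA

This section bounds the number of survivors, uniformly in $h$. Put

$$\tau=1+R/\sigma.$$

For example, if $\lambda\sup\phi=O(\sigma^2\log N)$, the usual scale for segmentation, one may take $\tau=O(\sqrt{\log N})$. The algorithm does not need to know $\sigma$.

**Lemma 2.** *Let $W_k(\Delta)$ be the diameter of $\{\beta_k:F(\beta)\le F^*+\Delta\}$. Under (2), for all $\Delta,t>0$,*

$$\Pr\{W_k(\Delta)>t\}\le16\tau\Delta/t^2.$$

*Proof.* Condition on all observations except $x=y_k$. Minimizing $F$ with $\beta_k=b$ fixed gives $M(b)-xb+x^2/2$, where $M$ does not depend on $x$. Let $b(x)$ be the largest minimizer of $M(b)-xb$.

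Suppose $b$ is within $\Delta$ of optimal at $x$. For $\eta>0$, put $b^\pm=b(x\pm\eta)$. Adding the inequalities

$$M(b)-xb\le M(b^+)-xb^++\Delta,\qquad M(b^+)-(x+\eta)b^+\le M(b)-(x+\eta)b$$

gives $b\le b^++\Delta/\eta$. Similarly, $b\ge b^--\Delta/\eta$. The case $\Delta=0$ shows that $b(\cdot)$ is nondecreasing. Hence $b^+-b^-\ge0$ and

$$W_k(\Delta)\le b^+-b^-+2\Delta/\eta.$$

By (3), $|b(x)-x|\le R$ for every $x$. The densities of $y_k+\eta$ and $y_k-\eta$ differ by at most $2\eta/\sigma$ in $L_1$. Therefore

$$E(b^+-b^-)\le2\eta+2\eta R/\sigma=2\eta\tau.$$

Take $\eta=4\Delta/t$. Then $W_k(\Delta)>t$ implies $b^+-b^->t/2$, and Markov's inequality finishes the proof. ∎

By Theorem 1(c), $|S_k|\le1+W_k(Nh^2/4)/h$. Thus in every round

$$\Pr\{|S_k|>1+x\}\le4\tau N/x^2.$$

Let $T_\ell$ be the cost of round $\ell$, in which $h=R2^{-\ell}$, and write $\|T\|_p=(ET^p)^{1/p}$. Each survivor produces at most five candidates. Integrating the tail bound and summing over $k$ with Minkowski's inequality gives

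$$\|T_\ell\|_{3/2}=O\big(\tau^{1/2}N^{3/2}\log(2\tau N)\big),\tag{5}$$

with an absolute constant.

**Theorem 2.** *Let $\phi$ be a concave penalty, and let $y$ follow (2) with any signal $\theta$.*

*(a) Algorithm 1 returns a sequence with $F\le F^*+\varepsilon$. Its expected cost is*

$$O\big(\tau^{1/2}N^{3/2}\log(2\tau N)\,\log(2+NR^2/\varepsilon)\big),$$

*with an absolute constant.*

*(b) If $\phi$ is PWQ, a change to Line 4 yields the exact minimizer almost surely. The expected cost is*

$$O\big(\tau^{1/2}N^{3/2}\log^2\{\tau N(2+\lambda+R)\}\big),$$

*with a constant depending only on $\phi$.*

*(c) If $\phi$ is PWQ and eventually constant, as MCP and SCAD are, the exact minimizer can be found almost surely at expected cost $O(N)$. The constant depends only on $\phi$, $\lambda$, and $\sigma$.*

Part (a) follows from Theorem 1(a) and (5) by counting rounds. For (b), refinement continues until the survivors reveal which piece of $\phi$ applies on each edge, and one tridiagonal system then gives the solution. For (c), the sequence is first cut at large gaps between consecutive observations. Both proofs are in the Appendix. The constant in (c) grows rapidly as $\sigma$ decreases, so (b) is the more informative bound when the noise is small.

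## 4. WORST-CASE COMPLEXITY

We now let $y$ and $\lambda$ be arbitrary rationals written in binary, and we count bit operations.

**Theorem 3.** *Fix a PWQ concave penalty $\phi$ with rational knots and coefficients.*

*(a) If $\phi$ is piecewise linear, (1) can be minimized exactly in time polynomial in the length of the input $(y,\lambda)$.*

*(b) Otherwise, there is a fixed rational $\lambda$ for which it is NP-hard to decide, given $y$ and a rational $q$, whether $F^*\le q$.*

Both of Johnson's penalties fall under (a), as does the capped penalty $\min(t,1)$. MCP and SCAD fall under (b). No observation weights, side constraints, or edge-dependent penalties are needed for hardness. Some restriction on $\lambda$ is unavoidable, since the MCP and SCAD criteria are convex for small $\lambda$.

To prove (a), write $\phi(t)=\min_j(c_j+s_jt)$ for $t>0$. Consider a maximal constant run of a minimizer, with index set $J$ and value $v$. On its boundary edges, replace $\phi$ by an affine piece that is active there. As a function of the run's value, this gives a smooth local upper bound for $F$ that is tight at $v$. Its derivative must vanish, so

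$$v=\frac1{|J|}\Big(\sum_{k\in J}y_k+\lambda(s+s')\Big),\qquad s,s'\in\{0,\pm s_1,\pm s_2,\dots\}.$$

There are $O(N^2)$ such values, each of polynomial bit length. One pass of (4) over this set solves the problem.

The proof of (b) builds a short block of data that acts as a switch. It has two optimal segmentations, and their costs are the same quadratic function of the block's end values. A small change in the data then controls how the switch interacts with blocks on its left and, separately, with blocks on its right. This freedom compensates for the decay of influence along the chain and lets a row of switches encode PARTITION.

The reduction uses exponentially small differences in the criterion, so the hardness is of the weak kind. This is consistent with Lemma 1, which gives additive error $\varepsilon$ in time polynomial in $N$ and $R^2/\varepsilon$ on every input.

## 5. CONCLUSIONS

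Within the rational PWQ concave penalties, worst-case tractability for all $\lambda$ ends at the piecewise linear ones, unless P = NP. On Gaussian data, one algorithm handles every concave penalty.

The algorithm also extends to vector-valued states and to other sparse dependence structures. Consider

$$F(\beta)=\tfrac12\|y-\beta\|^2+\sum_a\psi_a(\beta),\tag{6}$$

with $O(N)$ terms. Suppose we are given a tree decomposition with $O(N)$ bags of at most $r$ coordinates, such that the arguments of each $\psi_a$ lie in one bag.

**Theorem 4.** *Suppose each $\psi_a$ either is a concave penalty of some $|\beta_i-\beta_j|$, or is finite and becomes concave after subtracting $\kappa/2$ times the squared norm of its arguments, where $\kappa\ge0$. Suppose also that, for every $y$, (6) has a minimizer satisfying (3). Under (2), and for fixed $r$, a point with $F\le F^*+\varepsilon$ can be found with an expected number*

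$$O\big(N\{\tau(1+\kappa)N\}^{r/2}\log\{2+(1+\kappa)NR^2/\varepsilon\}\big)$$

*of term evaluations, arithmetic operations, and table look-ups.*

For example, take a hidden Markov model whose $p$-dimensional states are observed in white Gaussian noise. If its initial and transition log-densities have bounded first and second derivatives, the theorem applies with $r=2p$.

Three questions remain. We do not know whether the exponent $3/2$ in Theorem 2 can be lowered to one while keeping a polynomial dependence on $\tau$. Theorem 3(b) uses a suitably large $\lambda$ and does not locate the smallest hard value. Finally, we have not run timing comparisons, so the practical speed of Algorithm 1 is untested.

## APPENDIX: PROOFS

Below, $\mathbf e_j$ denotes the $j$th coordinate vector.

### A.1 Proof of Theorem 2(b)

The function $y\mapsto\|y\|^2/2-F^*$ is finite and convex, and every minimizer of $F$ is a subgradient of it. Hence the minimizer $\hat\beta$ is almost surely unique.

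Write $P(d)=\lambda\phi(|d|)$. Its knots are $0,\pm t_1,\pm t_2,\dots$ with $0<t_1<t_2<\cdots$, where we insert $t_1$ artificially if needed. Put

$$d_k=\hat\beta_{k+1}-\hat\beta_k,\qquad u_k=\sum_{i\le k}(\hat\beta_i-y_i).$$

Shifting the first $k$ coordinates together shows that $u_k=P'(d_k)$ whenever $d_k$ is not a knot.

**The stopping rule.** By Theorem 1(b), $\hat\beta_k$ lies in $J_k=[\min S_k-h,\max S_k+h]$. Thus $d_k$ lies in $D_k=J_{k+1}-J_k$, and $u_k$ lies in $U_k=\sum_{i\le k}(J_i-y_i)$. Call edge $k$ *resolved* in either of two cases:

- $D_k$ contains no knot. Then the piece containing $d_k$ is known.
- $D_k\subset(-t_1,t_1)$, and $P'(d)\notin U_k$ for all nonzero $d\in D_k$. Then $d_k=0$.

These tests cost $O(N)$ per round. Stop when all edges are resolved.

On the subspace where the identified zero differences vanish, $F$ then agrees near $\hat\beta$ with a known quadratic. Since $\hat\beta$ is a strict minimizer, this quadratic is positive definite. It is tridiagonal in the segment values, so $O(N)$ further operations give $\hat\beta$.

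**The probability of not stopping.** Let $C$ denote constants depending only on $\phi$. Fix $\omega<t_1/2$ and suppose all $J_k$ have length at most $\omega$. If edge $k$ is unresolved, one of the following occurs:

1. $d_k\ne0$, and $d_k$ is within $2\omega$ of a knot.
2. $d_k=0$, and $u_k$ is within $C(N+\lambda)\omega$ of one of the two one-sided limits of $P'$ at zero.

Write $y=y^0+s(\mathbf e_{k+1}-\mathbf e_k)$, with $y^0$ orthogonal to $\mathbf e_{k+1}-\mathbf e_k$, and condition on $y^0$. The density of $s$ is at most $1/\sigma$. Up to a term free of $\beta$, the criterion is $F^0(\beta)-s(\beta_{k+1}-\beta_k)$, where $F^0$ is the criterion for $y^0$.

For the first event, let $M(x)$ be the minimum of $F^0$ subject to $\beta_{k+1}-\beta_k=x$. Every such $\beta$ is obtained from one with zero $k$th difference by adding $x$ to the last $N-k$ coordinates. So $M(x)-Nx^2/2$ is an infimum of concave functions on each open half-line, and is concave there.

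If $x\ne0$ minimizes $M(x)-sx$, it follows that $M$ is differentiable at $x$ with $M'(x)=s$. Suppose $s<s'$ have minimizers $x,x'$ in the same open half-line. Then $x\le x'$ by optimality, and $s'-s\le N(x'-x)$ by concavity. The first event therefore has probability at most $CN\omega/\sigma$.

For the second event, a unique minimizer with $d_k=0$ is the unique minimizer of $F^0$ subject to that constraint. It does not depend on $s$, so $u_k$ equals $s$ plus a constant on this event. Its probability is at most $C(N+\lambda)\omega/\sigma$.

In round $\ell$, take $\omega=3R2^{-\ell/2}$. By Lemma 2, some $J_k$ is longer than $\omega$ with probability at most $4\tau N^22^{-\ell}$. Let $\ell^*$ be the stopping round. Once $6R2^{-\ell/2}<t_1$, we have

$$\Pr(\ell^*>\ell)\le C\tau N(N+\lambda)2^{-\ell/2}.$$

**The total cost.** Define $T_\ell$ for all $\ell$ by letting the algorithm run without stopping. By Hölder's inequality, the total cost $T$ satisfies

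$$\|T\|_{6/5}\le C\sum_{\ell\ge0}\|T_\ell\|_{3/2}\Pr(\ell^*\ge\ell)^{1/6}.$$

The probabilities raised to the power $1/6$ sum to $O(\log\{\tau N(2+\lambda+R)\})$. With (5), this proves the stated bound for $\|T\|_{6/5}$, and hence for $ET$. ∎

### A.2 Proof of Theorem 2(c)

Let $\phi$ be constant on $[a,\infty)$. Cut every edge with $|y_{k+1}-y_k|>2R+a$, replacing its penalty by $\lambda\phi(a)$. Minimizers of both the original and the cut criterion satisfy (3), and the two criteria agree on that box. They therefore have the same minimizers. Apply part (b) to each resulting block.

Whatever $\theta$ is, each edge is cut with probability at least

$$\pi_0=\Pr\{\sqrt2\,\sigma|z_1|>2R+a\}>0.$$

Disjoint edges are cut independently. So a given interval of length $n$ is a block with probability at most $(1-\pi_0)^{\lfloor n/2\rfloor}$.

By A.1, the unconditional cost of running the algorithm on that interval has $\|T\|_{6/5}=O(n^2)$. Hölder's inequality bounds the total expected cost by

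$$O(N)+O\Big(N\sum_{n\ge1}n^2(1-\pi_0)^{\lfloor n/2\rfloor/6}\Big)=O(N).\qquad∎$$

### A.3 Proof of Theorem 3(b)

Multiplying $\phi$ by a rational constant, assume $\phi''=-1$ on an open interval $I\subset(0,\infty)$. Fix a rational $t\in I$. We will choose a large integer $b$ and then a small rational $\eta>0$, both depending only on $\phi$. Constants in $O(\eta^j)$ may depend on $b$.

**Step 1: Weights.** It suffices to prove hardness for

$$\frac12\sum_kw_k(y_k-\beta_k)^2+\sum_k\phi(|\beta_k-\beta_{k-1}|),\tag{7}$$

with weights from a fixed finite set of positive rationals. To see this, choose $\lambda$ so that every $\lambda w_k$ is an integer, and repeat $y_k$ exactly $\lambda w_k$ times. Within such a run, replace all fitted values by the one closest to $y_k$. This does not increase the loss, and by subadditivity it does not increase the penalty. So the minimum of (1) is $\lambda$ times the minimum of (7).

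**Step 2: A block of eleven nodes.** A block has six *heavy* nodes alternating with five *light* nodes. Write the heavy values as $x_i^0+\xi_i$ for $i=1,\dots,6$. The reference differences $d_j=x_{j+1}^0-x_j^0$ will be close to

$$t\,(1,-1,-1,-1,1).$$

Light node $j$ has weight $4|\mu_j|$ and observation $(x_j^0+x_{j+1}^0-\zeta_j)/2$, where $\mu_j=O(\eta)$ is nonzero and $\zeta_j$ is small.

Suppose each light node takes the value of one of its neighbors, and consecutive heavy values differ in absolute value by an element of $I$. The loss of light node $j$ is the average of its two possible losses plus

$$s_j\mu_j(d_j+\xi_{j+1}-\xi_j)(\zeta_j+\xi_j+\xi_{j+1}),$$

where $s_j=\pm1$ records the choice of neighbor. Its two edges together cost an affine function of $\xi$ minus $(\xi_{j+1}-\xi_j)^2/2$.

We can therefore choose the heavy weights and observations so that, up to a known constant, the block costs

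$$E_s(\xi)=\tfrac12\xi^{\mathsf T}H\xi+\sum_{j=1}^5s_j\mu_j(d_j+\xi_{j+1}-\xi_j)(\zeta_j+\xi_j+\xi_{j+1}).\tag{8}$$

Here $H$ is tridiagonal, with diagonal entries $b$ and off-diagonal entries $1$. The heavy weights are $b+O(1)$ and do not depend on $d$ or $\zeta$. The heavy observations are $x_i^0+O(1/b)$.

Blocks are joined by translating them so that their end reference values agree, identifying the end nodes, and adding the two losses there. In Step 4 we also add linear terms of size $O(\eta^2)$ at the end nodes. We claim that, for any number of blocks, minimizing (7) is equivalent to minimizing the sum of the expressions (8) over all signs and all $\xi$.

At a minimizer of (7), the argument for (3) shows that a node of weight $w$ with absolute residual $x$ has $wx^2\le4\phi(x)$. For large $b$, each heavy value is thus close to its reference value. The distance $D$ between consecutive heavy values then lies in a fixed compact subinterval of $I$.

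A light value must lie between its neighbors, since its observation does. At distance $x$ from one neighbor, it incurs the extra penalty

$$\phi(x)+\phi(D-x)-\phi(D).$$

This is concave on $[0,D]$ and vanishes at the ends. At $D/2$ it is bounded away from zero, because $\phi$ is not linear on $[0,D]$. So it is at least a constant times $\min(x,D-x)$. The light node's loss is $O(\eta)$-Lipschitz on this interval. For small $\eta$, the node therefore takes a neighbor's value, and (8) applies.

Conversely, for any signs, the sum of the expressions (8) has a uniformly diagonally dominant Hessian and linear coefficients $O(\eta)$. Its minimizer has $\|\xi\|_\infty=O(\eta)$, so it lies where (8) is valid. This proves the claim.

**Step 3: Matching the quadratic parts.** Write $E_+$ and $E_-$ for (8) with all signs $+1$ and all signs $-1$. Their Hessians are $H\pm\operatorname{diag}(p)$, where

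$$p_i=2(\mu_{i-1}-\mu_i),\qquad\mu_0=\mu_6=0.$$

Impose $\mu_j=\mu_{6-j}$. Then $p_{7-i}=-p_i$, so the two Hessians are mirror images. The numbers $p_1,p_2,p_3$ are free and determine $\mu$.

Let $G(p)$ be the inverse of the inner block of $H+\operatorname{diag}(p)$, indexed by $2,\dots,5$. It does not depend on $p_1$. Minimizing $E_+$ over $\xi_2,\dots,\xi_5$ leaves a quadratic in $(\xi_1,\xi_6)$ with Hessian

$$S=\begin{pmatrix}b+p_1-G_{22}(p)&-G_{25}(p)\\-G_{25}(p)&b-p_1-G_{55}(p)\end{pmatrix}.$$

For $E_-$ the diagonal entries are exchanged. The two reduced Hessians are thus exactly equal if

$$2p_1=G_{22}(p)-G_{55}(p).\tag{9}$$

For small $p$, the matrix $S$ is positive definite. Its off-diagonal entry is the reciprocal of the inner block's determinant, so it is nonzero.

Put $G=G(0)$, $\alpha=G_{22}^2-G_{25}^2$, and $\alpha'=G_{23}^2-G_{24}^2$. Differentiating the matrix inverse shows that (9) reads

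$$p_1=-\alpha p_2-\alpha'p_3+O(p_2^2+p_3^2).$$

As $b\to\infty$, we have $\alpha\sim b^{-2}$ and $\alpha'=O(b^{-4})$. Define the rational number $a$ by

$$\alpha(a+b)+\alpha'(ab-a-2b+3)=1.$$

Then $a\sim b^2$, so we may assume $a\ge b>10$. Set

$$f_1=f_5=1,\qquad f_2=f_4=a+b-1,\qquad f_3=ab-b+2.$$

Choose $p_2=2\eta(a+b)$ and $p_3=2\eta(ab-a-2b+3)$, and define $p_1$ by (9). All the $\mu_j$ are rational, $p_1=-2\eta+O(\eta^2)$, and

$$\mu=\eta\,(f_1,-f_2,-f_3,-f_4,f_5)+O(\eta^2).\tag{10}$$

Direct multiplication also gives

$$\sum_{j=1}^5f_j(\mathbf e_j+\mathbf e_{j+1})=H\delta,\qquad\delta=(0,1,a,a,1,0)^{\mathsf T}.\tag{11}$$

**Step 4: Controlling the linear parts.** Fix $d_2=d_3=d_4=-t$, and fix $\zeta_j=0$ for $j\ne3$. The remaining parameters are $\vartheta=(d_1,d_5,\zeta_3)$. With $X=(\xi_1,\xi_6)$, the minima of $E_\pm$ over the inner values have the form

$$\tfrac12X^{\mathsf T}SX+L(X)\pm(u\xi_1+v\xi_6+c),\tag{12}$$

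where $L$ is affine. Replacing $\mu$ by $-\mu$ exchanges $E_+$ and $E_-$. Expanding in $\mu$ therefore shows that

$$L\text{ has coefficients }O(\eta^2),\qquad c=\mu_3d_3\zeta_3+O(\eta^3).\tag{13}$$

The map $\Psi_\eta(\vartheta)=(u,v,c)/\eta$ is a polynomial of degree at most two in $\vartheta$, and it extends smoothly to $\eta=0$. To compute $\Psi_0$, evaluate the sum in (8), to first order in $\eta$, at the extension $\xi$ of $X$ for which $H\xi$ vanishes on the inner nodes.

At $\vartheta_0=(t,t,0)$, equations (10) and (11) show that the linear part is $t\,\delta^{\mathsf T}H\xi$. This is zero because $\delta$ vanishes at the end nodes. The constant part is also zero, so $\Psi_0(\vartheta_0)=0$.

The derivative of the first two components of $\Psi_0$ with respect to $(d_1,d_5)$ is the identity matrix plus $O(1/b)$. The third component is $tf_3\zeta_3$. Hence the Jacobian is nonsingular for large $b$. By the implicit function theorem, $\Psi_\eta$ has a zero $\vartheta_\eta=\vartheta_0+O(\eta)$ at which its Jacobian is nonsingular.

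From now on subtract $L(X)$ from every $E_s$. Up to a known constant, this is done by adjusting the observations at the two end nodes.

**Step 5: Excluding mixed signs.** Let $V_s=\sum_js_jf_j(\mathbf e_j+\mathbf e_{j+1})$. At $\vartheta_\eta$ we have $c=0$, so (13) gives $\mu_3d_3\zeta_3=O(\eta^3)$. For every $s$, it follows that

$$\min_\xi\,[E_s(\xi)-L(X)]=-L(0)-\tfrac12\eta^2t^2\,V_s^{\mathsf T}H^{-1}V_s+O(\eta^3).$$

Suppose the signs are not all equal. Put $J=\{j:s_j\ne s_3\}$ and $Z=\sum_{j\in J}f_j(\mathbf e_j+\mathbf e_{j+1})$. Then $V_s=\pm(V_+-2Z)$, and (11) gives

$$V_+^{\mathsf T}H^{-1}V_+-V_s^{\mathsf T}H^{-1}V_s=4\big(Z^{\mathsf T}\delta-Z^{\mathsf T}H^{-1}Z\big).$$

For $j\ne3$ we have $\delta_j+\delta_{j+1}\ge f_j/2$. Also, the eigenvalues of $H$ are at least $b-2$. Since $3\notin J$,

$$Z^{\mathsf T}\delta\ge\frac12\sum_{j\in J}f_j^2>\frac4{b-2}\sum_{j\in J}f_j^2\ge Z^{\mathsf T}H^{-1}Z.$$

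Now fix a sufficiently small rational $\eta$. This fixes all the weights. By continuity there is $\gamma>0$ such that, for all $\vartheta$ near $\vartheta_\eta$, every mixed sign pattern has cost at least $\gamma$. The two constant patterns have reduced costs

$$\tfrac12X^{\mathsf T}SX\pm(u\xi_1+v\xi_6+c).\tag{14}$$

Any sufficiently small rational target for $(u,v,c)$ can be met to within $2^{-M}$ by a rational $\vartheta$, in time polynomial in $M$ and the length of the target. Indeed, $\Psi_\eta$ is a fixed rational polynomial map. Newton's iteration with a fixed rational approximation to its Jacobian is a contraction near $\vartheta_\eta$, and the iterates can be rounded to $O(M)$ bits.

**Step 6: The reduction.** PARTITION asks whether positive integers $n_1,\dots,n_m$ admit signs $\omega_i=\pm1$ with $\sum_i\omega_in_i=0$. It is NP-complete (Karp 1972).

Join $m$ blocks, and let $X=(X_0,\dots,X_m)$ collect the displacements of their end nodes. Give block $i$ the target $(u_i,v_i,0)$, and suppose first that the targets are met exactly.

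If all $|u_i|$ and $|v_i|$ are below a small constant times $1/m$, the minima of (14) over all blocks sum to more than $-\gamma$. Constant patterns with $X=0$ cost zero. So no optimal solution has a block with mixed signs. If block $i$ has the constant sign $\omega_i$, the total cost is

$$\tfrac12X^{\mathsf T}QX+\sum_{i=1}^m\omega_i(u_iX_{i-1}+v_iX_i).$$

Here $Q$ is the sum of $m$ overlapping copies of $S$. It is positive definite and tridiagonal, with nonzero off-diagonal entries.

The inverse of such a matrix has the form $(Q^{-1})_{kl}=A_kB_l$ for $k\le l$. The vectors $A$ and $B$ can be taken rational and computed in polynomial time. Each consecutive principal $2\times2$ minor of $Q^{-1}$ is positive, and it equals

$$A_{i-1}B_i\,(A_iB_{i-1}-A_{i-1}B_i).$$

For any $\rho>0$ we can therefore solve

$$u_iA_{i-1}+v_iA_i=\rho n_i,\qquad u_iB_{i-1}+v_iB_i=-\rho n_i.$$

Choose a rational $\rho$ of polynomial bit length that makes all the targets small enough.

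Put $q_i=u_i\mathbf e_{i-1}+v_i\mathbf e_i$. For $i<j$ we have $q_i^{\mathsf T}Q^{-1}q_j=-\rho^2n_in_j$. Minimizing over $X$ gives

$$-\frac12\sum_{i,j}\omega_i\omega_j\,q_i^{\mathsf T}Q^{-1}q_j=K+\frac{\rho^2}2\Big(\sum_i\omega_in_i\Big)^2,$$

where $K$ is a computable rational that does not depend on $\omega$. The minimum over $\omega$ is $K$ if a partition exists, and at least $K+\rho^2/2$ otherwise.

Finally, the eigenvalues of $Q$ are bounded below independently of $m$. Meeting the targets only to within $2^{-M}$ thus changes these values by $O(m2^{-M})$. A polynomial $M$ makes this less than $\rho^2/8$. After the known additive constants are restored, the threshold $K+\rho^2/4$ decides PARTITION. Step 1 converts this into an instance of (1) with $N=O(m)$ and fixed $\lambda$. ∎

### A.4 Proof of Theorem 4

The rounding in Lemma 1 does not raise the expectation of a term of the first kind. By Jensen's inequality, it raises that of a term of the second kind by at most $\kappa rh^2/8$. Lemma 1 therefore holds with $N/8$ replaced by some $A=O((1+\kappa)N)$.

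Run Algorithm 1 with this constant, keeping a table of candidate tuples for each bag. Compute min-marginals by passing messages on the tree decomposition. Refine each surviving tuple in every coordinate, and discard tuples farther than $2R$ from the data in any coordinate. The proof of Theorem 1 applies to any minimizer satisfying (3). In particular, every surviving tuple extends to a point with $F\le F^*+\Delta$, where $\Delta=2Ah^2$.

It remains to count the survivors in a bag, say of size $r$. Condition on the observations outside it, and let $x\in\mathbb R^r$ be those inside it. Call $(b,x)$ *good* if $b\in(h\mathbb Z)^r$, $\|b-x\|_\infty\le2R$, and $b$ extends to a point within $\Delta$ of optimal for $x$. Adding the near-optimality inequalities for two good pairs gives

$$\langle b-b',x-x'\rangle\ge-2\Delta.$$

We use the substitution $s=b+\tau x$, which comes from Minty's (1962) parametrization of monotone sets. Two good pairs with the same $s$ satisfy $\|b-b'\|^2\le2\tau\Delta$. So at most $(1+\sqrt{2\tau\Delta}/h)^r$ good pairs share a given $s$. Each of them has

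$$\Big\|x-\frac s{1+\tau}\Big\|_\infty\le\frac{2R}{1+\tau}\le2\sigma.$$

Let $g$ be the density of $x$, and let $g^*(x)$ be its supremum over the cube of radius $2\sigma$ about $x$. Then $\int g^*=(1+4/\sqrt{2\pi})^r\le3^r$. Changing variables from $x$ to $s$ for each $b$, the expected number of survivors is at most

$$\Big(1+\frac{\sqrt{2\tau\Delta}}h\Big)^r\tau^{-r}\int g^*\Big(\frac s{1+\tau}\Big)\,ds\le6^r\big(1+2\sqrt{\tau A}\big)^r.$$

Each survivor produces at most $5^r$ candidates. A round makes $O(N)$ passes over tables, and there are $O(\log(2+AR^2/\varepsilon))$ rounds. This gives the stated bound. ∎

## REFERENCES

Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., and Wilber, R. (1987), "Geometric Applications of a Matrix-Searching Algorithm," *Algorithmica*, 2, 195–208.

Behdin, K., Benbaki, R., Radchenko, P., and Mazumder, R. (2026), "Modeling With Categorical Features via Exact Fusion and Sparsity Regularisation," arXiv:2603.25854.

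Beier, R., and Vöcking, B. (2006), "Typical Properties of Winners and Losers in Discrete Optimization," *SIAM Journal on Computing*, 35, 855–881.

Bertsimas, D., Teo, C., and Vohra, R. (1999), "On Dependent Randomized Rounding Algorithms," *Operations Research Letters*, 24, 105–114.

Bienstock, D., and Muñoz, G. (2018), "LP Formulations for Polynomial Optimization Problems," *SIAM Journal on Optimization*, 28, 1121–1150.

Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., and Yin, H. (2017), "Strong NP-Hardness for Sparse Optimization With Concave Penalty Functions," in *Proceedings of the 34th International Conference on Machine Learning*.

Du, K., and Kearfott, R. B. (1994), "The Cluster Problem in Multivariate Global Optimization," *Journal of Global Optimization*, 5, 253–265.

Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

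Galil, Z., and Giancarlo, R. (1989), "Speeding Up Dynamic Programming With Applications to Molecular Biology," *Theoretical Computer Science*, 64, 107–118.

Johnson, N. A. (2013), "A Dynamic Programming Algorithm for the Fused Lasso and $L_0$-Segmentation," *Journal of Computational and Graphical Statistics*, 22, 246–260.

Karp, R. M. (1972), "Reducibility Among Combinatorial Problems," in *Complexity of Computer Computations*, New York: Plenum, pp. 85–103.

Kolmogorov, V., Pock, T., and Rolínek, M. (2016), "Total Variation on a Tree," *SIAM Journal on Imaging Sciences*, 9, 605–636.

Minty, G. J. (1962), "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, 29, 341–346.

Raphael, C. (2001), "Coarse-to-Fine Dynamic Programming," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23, 1379–1390.

Selesnick, I. W., Parekh, A., and Bayram, I. (2015), "Convex 1-D Total Variation Denoising With Non-Convex Regularization," *IEEE Signal Processing Letters*, 22, 141–144.

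Spielman, D. A., and Teng, S.-H. (2004), "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *Journal of the ACM*, 51, 385–463.

Stokell, B. G., Shah, R. D., and Tibshirani, R. J. (2021), "Modelling High-Dimensional Categorical Data Using Nonconvex Fusion Penalties," *Journal of the Royal Statistical Society*, Series B, 83, 579–611.

Weiss, D., and Taskar, B. (2010), "Structured Prediction Cascades," in *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*.

Zhang, C.-H. (2010), "Nearly Unbiased Variable Selection Under Minimax Concave Penalty," *The Annals of Statistics*, 38, 894–942.
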